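\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{The attainable symmetries of resolute mechanisms\\ for two-sided matching problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We consider one-to-one matching between $n$ women and $n$ men with strict and complete preferences. Bubboloni, Gori and Meo proved that a resolute mechanism can respect the whole group of renamings of the agents, including those exchanging the two sides, if and only if $n$ is odd. For every $n$, we characterize all the subgroups that a resolute mechanism can respect. We do the same when the mechanism must be minimally optimal, weakly Pareto optimal, Pareto optimal or stable. In each of these five cases, and for every $n\ge3$, we find the exact maximum order of such a subgroup among those that exchange the sides, and among those that are transitive on the agents. In particular, for every $n\ge2$ some resolute and stable mechanism, computable in polynomial time, has a symmetry group that is transitive on all the $2n$ agents. On the other hand, if $4$ divides $n$, a resolute mechanism that respects some exchange of the sides respects at most a fraction $1/n^2$ of the renamings, and this bound is attained.
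\end{abstract}

\section{Introduction}

A clearinghouse for a two-sided market has to announce one outcome, and its participants expect that outcome not to depend on their names. This paper measures how far these two demands can be reconciled in the marriage model of Gale and Shapley (1962). There are a set $W$ of $n$ women and a set $M$ of $n$ men, and everybody strictly ranks the members of the other side. A matching mechanism selects a set of matchings for each preference profile, and it is resolute if that set is always a singleton.

Let $G^*$ be the group of the permutations of $W\cup M$ that either preserve the two sides or exchange them. Those of the second kind will be called swaps. Given a subgroup $U$ of $G^*$, a mechanism is $U$-symmetric if renaming the individuals by an element of $U$ renames the outcome accordingly. This notion, due to Bubboloni, Gori and Meo (2025), henceforth BGM, includes anonymity, the gender indifference of Masarani and Gokturk (1989) and the gender fairness of \"Ozkal-Sanver (2004).

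Deferred acceptance respects all the renamings that preserve the sides, so the difficulty lies with groups containing a swap. The available results concern the two extremes. For the whole group, the main theorems of BGM say that a resolute and $G^*$-symmetric mechanism exists if and only if $n$ is odd. They also show that such a mechanism is never minimally optimal: at some profile it gives everybody his or her last choice. For the group generated by a single swap of order two, Endriss (2020) proves that resoluteness and stability are incompatible when $n\ge3$, while Root and Bade (2023) construct resolute and Pareto optimal mechanisms.

BGM state as their Main Problem the search for conditions under which a mechanism $F$ has a resolute and $U$-symmetric refinement, and they ask in particular for positive results for intermediate groups when $n$ is even. We solve that problem for every $U$ and for each of the eight $G^*$-symmetric mechanisms that they take as examples. Our findings are the following.

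\begin{itemize}
\item[(A)] A resolute and $U$-symmetric mechanism exists if and only if every semiregular subgroup of $U$ with an odd number of orbits contains a swap of order two. For $n\ge3$, it can be chosen Pareto optimal if and only if all the semiregular swaps in $U$ have order two, and stable if and only if $U$ has no semiregular swap (Theorem \ref{class}).
\item[(B)] For $n\ge3$, and for seven of the eight mechanisms, we compute the least index in $G^*$ of an attainable group containing a swap, and the least index of an attainable transitive group (Theorem \ref{index}). For instance, with no optimality requirement, the first number is $1$ if $n$ is odd, $2$ if $n\equiv2\pmod4$, and $n^2$ if $4\mid n$.
\item[(C)] For every $n\ge2$ there is a resolute and stable mechanism, computable in polynomial time, whose symmetries act transitively on $W\cup M$. If $n$ is odd, one can respect all the even permutations in $G^*$ by letting the parity of the number of inversions in the profile decide which side proposes (Theorem \ref{equit}).
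\end{itemize}

The main theorems of BGM are the case $U=G^*$ of the first statement in (A). In the terms of (B), they decide whether the least index equals $1$. Result (C) shows that stability and resoluteness do not force the designer to give any two individuals different roles. Transitivity of the symmetry group is an established fairness criterion in voting, called equipotency by Packel (1980) and equitability by Bartholdi et al.\ (2021). For resolute, neutral and monotone rules with two candidates it cannot be met when the number of voters is $2,4,8,\ldots$ (see Dhar et al., 2026). In the marriage model no size has to be excluded.

Some of our tools come from earlier work. From BGM we take the reduction to stabilizers of profiles, the semiregularity of those stabilizers, and the device of building a matching one or two orbits at a time. The programme of describing all the attainable groups goes back, in voting, to Bubboloni and Gori (2015). Our Pareto optimal matchings come from a serial dictatorship of orbits, which extends the behaviour of the mechanisms of Root and Bade (2023) on symmetric profiles. Their mechanisms already settle Pareto optimality for a single swap of order two, a question raised by BGM, and we claim no novelty for that case. They also remark (footnote 5) that nothing is lost by considering only swaps of order two, as any swap has a power of order two. That power may however preserve the sides, and (C) exploits exactly this possibility. Finally, letting the profile decide which side proposes is an idea of Pini et al.\ (2009). They compare signatures of the two sides and assume that the stable matching is unique when the signatures agree, which, by the theorem of Endriss, cannot always be true.

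Sections 2 and 3 fix notation and describe the model. Section 4 states the main results, Section 5 extends two of the criteria to markets where individuals may stay single, and Section 6 concludes. Most proofs are in the appendices.

\section{Preliminaries on permutation groups}

Permutations are composed from right to left. We write $\Sym(X)$ for the symmetric group on a finite set $X$, and $S_n$ and $A_n$ for the symmetric and alternating groups on $\{1,\ldots,n\}$. For $S\le\Sym(X)$ and $z\in X$, the orbit of $z$ is denoted by $z^S$.

The group $S$ is \emph{semiregular} if no element of $S$ other than the identity fixes a point, and \emph{regular} if it is also transitive. In a semiregular group all the orbits have size $|S|$, and two elements that agree on one point are equal. A permutation $\varphi$ is called semiregular if $\langle\varphi\rangle$ is semiregular. This means that all its cycles have the same length, fixed points being counted as cycles of length one. Every element of a semiregular group is semiregular.

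\begin{lemma}\label{odd}
Let $X$ be the union of two disjoint sets of the same odd size. Then every semiregular permutation of $X$ that exchanges them is odd.
\end{lemma}

\begin{proof}
Its cycles have a common even length $2\ell$, and their number $|X|/(2\ell)$ is odd.
\end{proof}

\section{The model}

\subsection{Profiles and matchings}

Let $n\ge2$, $W=\{1,\ldots,n\}$, $M=\{n+1,\ldots,2n\}$ and $I=W\cup M$. A \emph{profile} $p$ gives each $z\in I$ a linear order $p(z)$ on the opposite side, written as a list from best to worst. A \emph{matching} is a permutation $\mu$ of $I$ of order two with $\mu(W)=M$. At the profile $p$, a matching is
\begin{itemize}
\item \emph{stable} if no woman and man both prefer each other to their partners;
\item \emph{Pareto optimal} if no other matching is at least as good for every individual;
\item \emph{weakly Pareto optimal} if no matching is strictly better for every individual;
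\item \emph{minimally optimal} if somebody does not get his or her last choice.
\end{itemize}
At most one matching fails to be minimally optimal at a given profile.

Order the stable matchings at $p$ by writing $\mu\le\nu$ when no woman prefers $\mu$ to $\nu$. We use the lattice theorem of Conway (see Knuth, 1976, or Roth and Sotomayor, 1990, Chapter 2). It says that, for stable $\mu$ and $\nu$, giving each woman the worse of her two partners defines a stable matching $\mu\wedge\nu$, in which each man has the better of his two partners. Exchanging ``worse'' and ``better'' defines a stable matching $\mu\vee\nu$. The greatest and least stable matchings are the woman-optimal and the man-optimal one, and deferred acceptance finds them in $O(n^2)$ steps.

\subsection{Matching mechanisms}

A \emph{mechanism} $F$ assigns a set $F(p)$ of matchings to each profile $p$. It is \emph{resolute} if $|F(p)|=1$ for all $p$. It is a \emph{refinement} of $F'$, written $F\subseteq F'$, if $F(p)\subseteq F'(p)$ for all $p$.

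As in BGM, $TO$ selects all the matchings, while $MO$, $WPO$, $PO$ and $ST$ select the minimally optimal, weakly Pareto optimal, Pareto optimal and stable ones. The mechanism $GS$ selects the woman-optimal and the man-optimal stable matchings. Let $r_W(\mu)$ and $r_M(\mu)$ be the sums of the ranks that the women and the men, respectively, give to their partners in $\mu$. The egalitarian mechanism $ES$ selects the stable matchings minimizing $r_W+r_M$, and the sex-equal mechanism $SE$ those minimizing $|r_W-r_M|$. These eight mechanisms have nonempty values, and (BGM, Proposition 1)
\begin{equation}\label{chain}
GS,\ ES,\ SE\ \subseteq\ ST\subseteq PO\subseteq WPO\subseteq MO\subseteq TO .
\end{equation}

\subsection{Symmetric and equitable mechanisms}

Let
\[
G^*=\{\varphi\in\Sym(I):\varphi(W)\in\{W,M\}\},\qquad G=\{\varphi\in\Sym(I):\varphi(W)=W\},
\]
and let $G^+$ be the group of the even permutations in $G^*$. The elements of $G^*\setminus G$ are the \emph{swaps}. Thus the matchings are exactly the swaps of order two. One of them is $\tau=(1\ \,n+1)\cdots(n\ \,2n)$.

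For $\varphi\in G^*$, the profile $p^\varphi$ gives to $\varphi(z)$ the list obtained by applying $\varphi$ to the entries of $p(z)$. For a matching $\mu$ we set $\mu^\varphi=\varphi\mu\varphi^{-1}$. Then $(p^\psi)^\varphi=p^{\varphi\psi}$, and likewise for matchings. A profile or a matching is \emph{$S$-invariant} if it is fixed by every element of the group $S\le G^*$.

\begin{definition}
Let $U\le G^*$. A mechanism $F$ is \emph{$U$-symmetric} if $F(p^\varphi)=\{\mu^\varphi:\mu\in F(p)\}$ for all $p$ and all $\varphi\in U$. It is \emph{equitable} if it is $U$-symmetric for some $U$ that is transitive on $I$.
\end{definition}

The eight mechanisms in \eqref{chain} are $G^*$-symmetric (BGM, Propositions 9 and 10). To interpret equitability, draw the profile from any $G^*$-invariant distribution, such as the uniform one. Under a resolute and equitable mechanism, the rank of one's partner then has the same distribution for all the $2n$ individuals.

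\section{The problem and the main results}

\subsection{Feasible groups}

\begin{definition}
Let $F$ be a $G^*$-symmetric mechanism. A group $U\le G^*$ is \emph{$F$-feasible} if $F$ has a resolute and $U$-symmetric refinement. We denote by $d_F(n)$ the least index in $G^*$ of an $F$-feasible group containing a swap, and by $d^{\tr}_F(n)$ the least index of an $F$-feasible group that is transitive on $I$. The value is $\infty$ if there is no such group.
\end{definition}

Feasibility is inherited by subgroups and by conjugates in $G^*$, and it passes from left to right in \eqref{chain}. The renamings respected by a mechanism form a group. Hence $1/d_F(n)$ is the largest fraction of $G^*$ respected by a resolute refinement of $F$ that respects at least one swap. Our problem is to describe the feasible groups and to compute the two indices.

\subsection{A criterion for feasibility}

Parts $(i)$ and $(ii)$ of the next lemma restate Theorems 12 and 1 of BGM. We include the short arguments, since we shall reuse them.

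\begin{lemma}\label{crit}
Let $U\le G^*$ and let $F$ be $G^*$-symmetric.
\begin{itemize}
\item[$(i)$] For every $p$, the group $\Stab_U(p)=\{\varphi\in U:p^\varphi=p\}$ is semiregular.
\item[$(ii)$] $U$ is $F$-feasible if and only if, for every semiregular $S\le U$ and every $S$-invariant profile $p$, the set $F(p)$ contains an $S$-invariant matching.
\item[$(iii)$] If $S\le G^*$ is semiregular, any choice of lists for one individual in each $S$-orbit extends to an $S$-invariant profile.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ If $\varphi$ fixes $p$ and $z$, it fixes the list $p(z)$, hence every individual on the side opposite to $z$. Applying this again to one of those individuals shows that $\varphi$ is the identity.

$(ii)$ The outcome of a resolute and $U$-symmetric mechanism at an $S$-invariant profile is $S$-invariant. Conversely, choose a profile $p_0$ in each $U$-orbit of profiles, and a $\Stab_U(p_0)$-invariant $\mu_0\in F(p_0)$. Then $H(p_0^\varphi)=\{\mu_0^\varphi\}$, for $\varphi\in U$, is a well defined, resolute and $U$-symmetric refinement of $F$.

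$(iii)$ For a chosen individual $z$ and $s\in S$, give $s(z)$ the image under $s$ of the list of $z$. There is no ambiguity, since $s(z)$ determines $z$ and $s$.
\end{proof}

\subsection{Possibility and impossibility theorems}

Our first theorem expresses feasibility in terms of the action of $U$ on the individuals alone. It is proved in Appendix \ref{appA}.

\begin{theorem}\label{class}
Let $n\ge3$ and $U\le G^*$.
\begin{itemize}
\item[$(i)$] $U$ is $TO$-feasible if and only if every semiregular subgroup of $U$ with an odd number of orbits on $I$ contains a matching.
\item[$(ii)$] $U$ is $MO$-feasible if and only if it is $TO$-feasible and every regular subgroup of $U$ contains at least two matchings.
\item[$(iii)$] For $F\in\{WPO,PO\}$, $U$ is $F$-feasible if and only if every semiregular swap in $U$ is a matching.
\item[$(iv)$] For $F\in\{ST,GS,ES\}$, $U$ is $F$-feasible if and only if $U$ contains no semiregular swap.
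\item[$(v)$] If $n$ is prime, $U$ is $SE$-feasible if and only if it contains no semiregular swap. If $n$ is composite, $U$ is $SE$-feasible if and only if its only semiregular element is the identity.
\end{itemize}
\end{theorem}

For $n=2$, and for each of the eight mechanisms, $U$ is feasible if and only if it contains no $4$-cycle. Indeed, a $4$-cycle in $G^*$ commutes with neither of the two matchings, while every other semiregular element lies in the Klein group $G^+$ and commutes with both.

To recover the main theorems of BGM, take $U=G^*$ in $(i)$. A semiregular group with an odd number of orbits has even order, so it contains an involution without fixed points. If $n$ is odd, that involution cannot preserve $W$, so it is a matching. If $n$ is even, the group generated by a $2n$-cycle $\varphi\in G^*$ is regular, and its only involution $\varphi^n$ lies in $G$.

The second theorem gives the exact amount of symmetry that can be retained. Its proof, like those of the remaining results, is in Appendix \ref{appC}.

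\begin{theorem}\label{index}
Let $n\ge3$ and, for even $n$, let $b=\binom{n}{n/2}$. Then $d^{\tr}_{TO}(4)=d^{\tr}_{MO}(4)=24$. Apart from those two values, the indices of the mechanisms listed below are as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{|l||c|c|c||c|c|c|}
\hline
&\multicolumn{3}{c||}{d_F(n)}&\multicolumn{3}{c|}{d^{\tr}_F(n)}\\
\hline
F& n\text{ odd}& n\equiv2\ (\mathrm{mod}\ 4)&4\mid n& n\text{ odd}& n\equiv2\ (\mathrm{mod}\ 4)&4\mid n\\
\hline\hline
TO&1&2&n^2&1&2&b^2\\
MO&2&2&n^2&2&2&b^2\\
WPO,\ PO&2&n^2&n^2&2&b^2/2&b^2\\
ST,\ GS,\ ES&2&2n^2&2n^2&2&b^2/2&b^2\\
\hline
\end{array}
\]
\end{theorem}

The impossibility for even $n$ thus covers two very different situations. If $n\equiv2\pmod4$, it disappears once half of the renamings are given up. If $4\mid n$, a resolute and equitable mechanism can respect only an exponentially small fraction of them. Nevertheless, all the entries of the table are finite, and the mechanisms can be made effective.

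\begin{proposition}\label{algo}
Let $F\in\{TO,MO,WPO,PO,ST,GS\}$. There is a polynomial-time algorithm which, given generators of an $F$-feasible group $U$ and a profile $p$, returns the outcome at $p$ of a resolute and $U$-symmetric refinement of $F$. The refinement depends only on $F$ and $U$.
\end{proposition}

An \emph{inversion} of a list is a pair of entries in which the larger number comes first. Let $\mathrm{inv}(p)$ be the total number of inversions in the $2n$ lists of $p$. The \emph{parity mechanism} selects the woman-optimal stable matching if $\mathrm{inv}(p)$ is even, and the man-optimal one otherwise.

\begin{theorem}\label{equit}
For every $n\ge2$ there is a resolute, stable and equitable mechanism, and these mechanisms can be computed in time polynomial in $n$. If $n$ is odd, the parity mechanism is one of them, and it is $G^+$-symmetric.
\end{theorem}

By Theorem \ref{index}, when $n$ is odd no resolute and minimally optimal mechanism has more symmetries than the parity mechanism.

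\section{An extension: individuals may stay single}

In the model with outside option (BGM, Section 5), each $z$ strictly ranks the opposite side together with $z$ itself, which stands for being single. A generalized matching is a partition of $I$ into couples and singles. It is stable if there is no blocking pair and nobody prefers being single to his or her assignment. It is Pareto optimal if no other generalized matching is at least as good for everybody. Generalized mechanisms and their symmetry are defined as before.

\begin{theorem}\label{outside}
Let $n\ge3$ and $U\le G^*$. A resolute, $U$-symmetric and stable {\rm[}Pareto optimal{\rm]} generalized mechanism exists if and only if $U$ is $ST$-feasible {\rm[}$PO$-feasible{\rm]}.
\end{theorem}

Consequently, the values given in Theorem \ref{index} for $ST$ and $PO$ hold in this model too.

\section{Conclusions and open questions}

In balanced markets with strict preferences, the conflict between resoluteness and symmetry is governed by the semiregular elements and subgroups of the symmetry group. For $n\ge3$, stability excludes the semiregular swaps and nothing else, and this leaves room for transitive groups.

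We have not computed the two indices for $SE$. By Theorem \ref{class}$(v)$, for composite $n$ a resolute and equitable refinement of $SE$ exists exactly when $G^*$ has a transitive subgroup without nontrivial semiregular elements. Transitive groups with that property are known as elusive, and we do not know for which $n$ they occur in $G^*$. It would also be useful to find, for even $n$, a stable and equitable rule as simple as the parity mechanism.

\appendix

\section{Invariant matchings and the proof of Theorem \ref{class}}\label{appA}

Let $S\le G^*$ be semiregular. A pair $(z,z')$ of individuals on opposite sides is \emph{admissible} if either $z'\notin z^S$, or $z'=t(z)$ for some matching $t\in S$. Part $(ii)$ below is the construction used by BGM in the proof of their Theorem 11.

\begin{lemma}\label{join}
Let $S\le G^*$ be semiregular.
\begin{itemize}
\item[$(i)$] If $\mu$ is an $S$-invariant matching, every pair $(z,\mu(z))$ is admissible.
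\item[$(ii)$] If $(z,z')$ is admissible, the sets $\{s(z),s(z')\}$, for $s\in S$, form an $S$-invariant partition of $z^S\cup (z')^S$ into couples.
\end{itemize}
\end{lemma}

\begin{proof}
$(i)$ If $\mu(z)=t(z)$ with $t\in S$, then $t$ is a swap and $z=\mu t(z)=t\mu(z)=t^2(z)$. By semiregularity, $t^2$ is the identity.

$(ii)$ If the orbits are distinct, $s(z)\mapsto s(z')$ is a bijection between them. If $z'=t(z)$, the sets correspond, under the bijection $s\mapsto s(z)$, to the left cosets of $\langle t\rangle$ in $S$. In both cases each set consists of a woman and a man.
\end{proof}

We call the formation of the couples in $(ii)$ \emph{joining} $z$ and $z'$.

\begin{lemma}\label{inG}
Let $S\le G$ be semiregular and let $p$ be $S$-invariant.
\begin{itemize}
\item[$(i)$] Each of $GS(p)$ and $ES(p)$ contains an $S$-invariant matching.
\item[$(ii)$] If $|S|=n$ and $n$ is prime, every stable matching at $p$ is $S$-invariant.
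\end{itemize}
\end{lemma}

\begin{proof}
The group $S$ acts on the lattice $ST(p)$ by automorphisms.

$(i)$ The least element of $ST(p)$ is invariant and lies in $GS(p)$. Let $e=r_W+r_M$. Each individual has the same two partners in $\mu\wedge\nu,\mu\vee\nu$ as in $\mu,\nu$, so $e(\mu\wedge\nu)+e(\mu\vee\nu)=e(\mu)+e(\nu)$. Hence $ES(p)$ is closed under $\wedge$. As $S$ preserves $ES(p)$, it fixes its least element.

$(ii)$ Suppose that there are non-invariant stable matchings, and let $\mu$ be minimal among them. Since $|S|$ is prime, the $n$ matchings $\mu^s$, $s\in S$, are distinct. They are all minimal non-invariant elements, so they are pairwise incomparable and the meet of any two distinct ones is invariant. Such a meet therefore lies below all of them, and so it equals their common meet $\nu$. It follows that, for each woman $x$, at most one $s$ satisfies $\mu^s(x)\ne\nu(x)$. But each $\mu^s$ differs from $\nu$, and distinct matchings differ on at least two women. This gives $2n\le n$, a contradiction.
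\end{proof}

For a special family of profiles, the conclusion of $(ii)$ also follows from a count of stable matchings by Ishida (2026).

\begin{proof}[Proof of Theorem \ref{class}]
We apply Lemma \ref{crit}$(ii)$. In the proofs of sufficiency, $S\le U$ is semiregular and $p$ is $S$-invariant. In parts $(i)$--$(iv)$, Lemma \ref{inG}$(i)$ and \eqref{chain} allow us to assume $S\not\le G$. Then each of the $r$ orbits of $S$ contains $n/r$ women and $n/r$ men.

\smallskip
$(i)$ An $S$-invariant matching $\mu$ permutes the orbits of $S$, and $\mu^2$ is the identity. If their number is odd, $\mu$ preserves one of them, and Lemma \ref{join}$(i)$ gives a matching in $S$. This proves necessity.

For sufficiency, group the orbits in pairs, leaving one out if $r$ is odd. In each pair, join a woman of one orbit and a man of the other. If an orbit is left, take a matching $t\in S$ and join $z$ and $t(z)$ for some $z$ in that orbit. The result is an $S$-invariant matching.

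\smallskip
$(ii)$ Let $U$ be $MO$-feasible. It is then $TO$-feasible, so every regular $S\le U$ contains a matching $t$. Suppose that $t$ is the only one. By Lemma \ref{crit}$(iii)$, there is an $S$-invariant profile at which woman $1$ ranks $t(1)$ last. By Lemma \ref{join}$(i)$, every $S$-invariant matching gives her $t(1)$. As $S$ is transitive, it gives everybody his or her last choice, a contradiction.

For sufficiency, it is enough to find two $S$-invariant matchings, since at most one matching lies outside $MO(p)$. If $r=1$, take distinct matchings $t,t'\in S$. Then $t(1)\ne t'(1)$, and we can join $1$ with either. If $r\ge2$, the construction in $(i)$ can start by joining $1$ with any man outside her orbit. There are $n-n/r\ge n/2>1$ such men.

\smallskip
$(iii)$ Suppose that $U$ contains a semiregular swap $\varphi$ of order greater than two, and let $S=\langle\varphi\rangle$. Then $\varphi(z)\ne\varphi^{-1}(z)$ for all $z$. By Lemma \ref{crit}$(iii)$, there is an $S$-invariant profile at which every $z$ ranks $\varphi(z)$ first and $\varphi^{-1}(z)$ second. The pairs $(z,\varphi^{\pm1}(z))$ are not admissible, so an $S$-invariant matching gives nobody one of his or her first two choices. The matching equal to $\varphi$ on $W$ and to $\varphi^{-1}$ on $M$ is strictly better for everybody. Thus $U$ is not $WPO$-feasible.

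Suppose now that every semiregular swap in $U$ is a matching. Then all the pairs of individuals on opposite sides are admissible for $S$. Start with $R=I$ and repeat the following step until $R$ is empty: take $z\in R$, join $z$ with his or her favourite partner $z'$ in $R$, and remove $z^S\cup(z')^S$ from $R$. The set $R$ is always a union of orbits with as many women as men, so the procedure ends with an $S$-invariant matching $\mu$. Since $p$ and $R$ are invariant, at each step $s(z')$ is the favourite partner of $s(z)$ in $R$, for every $s\in S$.

Let $\nu$ be a matching at least as good as $\mu$ for everybody. If $\nu$ contains the couples formed before a given step, it maps the current set $R$ to itself. It must then match each $s(z)$ with $s(z')$. By induction, $\nu=\mu$. Hence $\mu$ is Pareto optimal, and $U$ is $PO$-feasible.

\smallskip
$(iv)$ If $U$ has no semiregular swap, all its semiregular subgroups lie in $G$, and Lemma \ref{inG}$(i)$ gives feasibility. Conversely, let $U$ be $ST$-feasible. By $(iii)$, a semiregular swap $\varphi\in U$ would be a matching. This is excluded by the theorem of Endriss (2020; see also BGM, Theorem 8): if $n\ge3$ and $\varphi$ is a matching, no mechanism is resolute, stable and $\langle\varphi\rangle$-symmetric.

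\smallskip
$(v)$ Under the stated conditions, a semiregular $S\le U$ lies in $G$, so $|S|$ divides $n$. Moreover, either $S$ is trivial, or $|S|=n$ is prime. Sufficiency follows from Lemma \ref{inG}$(ii)$.

Conversely, let $U$ be $SE$-feasible. By $(iv)$, it has no semiregular swap. Suppose that $n$ is composite and that $U$ has a nontrivial semiregular element. A power of it generates a semiregular group $S\le G$ of prime order $q$. This group has $k=n/q\ge2$ orbits on each side. Take representatives $x_1,\ldots,x_k\in W$ and $y_1,\ldots,y_k\in M$, and an $S$-invariant profile with
\[
p(x_1)=[y_1,y_2,\ldots],\quad p(x_2)=[y_2,y_1,\ldots],\quad
p(y_1)=[x_2,x_1,\ldots],\quad p(y_2)=[x_1,x_2,\ldots],
\]
at which $x_i$ and $y_i$ rank each other first for $i\ge3$.

A stable matching pairs $s(x_i)$ with $s(y_i)$ for all $i\ge3$ and $s\in S$. Consider the $q$ disjoint images of $\{x_1,x_2,y_1,y_2\}$ under $S$. Each member of such a quadruple is the first choice of another member, whom he or she prefers to all outsiders. So a stable matching pairs off each quadruple internally, either in the way its women prefer or in the way its men prefer. All the $2^q$ combinations are stable. If $j$ quadruples follow the women, then $|r_W-r_M|=2|q-2j|$. Invariance forces $j\in\{0,q\}$, whereas $j=1$ gives a smaller value. So $SE(p)$ has no $S$-invariant element, a contradiction.
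\end{proof}

\begin{corollary}\label{even}
If $n\ge4$ is even, every $TO$-feasible group is $MO$-feasible.
\end{corollary}

\begin{proof}
A regular subgroup contains $n$ swaps, and inversion pairs off those that are not matchings. So it contains an even number of matchings. Apply Theorem \ref{class}$(i)$ and $(ii)$.
\end{proof}

\section{Subgroups of $G^*$ containing a swap}\label{appB}

Throughout this appendix $n\ge3$.

\subsection{Reduction to one side}

We identify $G$ with $S_n\times S_n$, where $(\alpha,\beta)$ sends $x$ to $\alpha(x)$ and $n+x$ to $n+\beta(x)$, for $x\in W$. Then $\tau(\alpha,\beta)\tau=(\beta,\alpha)$. A swap has the form $\varphi=(\alpha,\beta)\tau$, and $\varphi^2=(\alpha\beta,\beta\alpha)$. Put $\kappa(\varphi)=\alpha\beta$. The cycles of $\varphi$ of length $2\ell$ correspond to the cycles of $\kappa(\varphi)$ of length $\ell$. Hence $\varphi$ is semiregular if and only if $\kappa(\varphi)$ is, and $\varphi$ is a matching if and only if $\kappa(\varphi)=1$.

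For $U\le G^*$ with $U\not\le G$, define
\[
L=\{\alpha:(\alpha,\beta)\in U\text{ for some }\beta\},\qquad K=\{\alpha:(\alpha,1)\in U\}.
\]
Then $K$ is a normal subgroup of $L$, and $U$ is transitive on $I$ if and only if $L$ is transitive on $W$.

\begin{lemma}\label{LK}
Let $U\le G^*$ with $U\not\le G$.
\begin{itemize}
\item[$(i)$] $[G^*:U]=[S_n:L]^2\,[L:K]$.
\item[$(ii)$] If $K=L$, then $U$ is not $ST$-feasible.
\item[$(iii)$] If every coset of $K$ in $L$ contains a nontrivial semiregular element, then $U$ is not $WPO$-feasible.
\item[$(iv)$] Suppose that $[L:K]\le2$, and that every coset of $K$ in $L$ contains an element of some abelian regular group $A\le L$ which is not a square in $A$. Then $U$ is not $TO$-feasible.
\end{itemize}
\end{lemma}

\begin{proof}
Take $(\alpha,\beta)\tau\in U$. Conjugation by $(1,\beta^{-1})$ turns it into $(\alpha\beta,1)\tau$ and changes neither $L$ nor $K$. So we may assume that $U$ contains a swap $\varphi=(c,1)\tau$. As $\varphi^2=(c,c)$, we have $c\in L$. Conjugation by $\varphi$ is the automorphism $(\alpha,\beta)\mapsto(c\beta c^{-1},\alpha)$ of $U\cap G$. Therefore the second projection of $U\cap G$ is also $L$, and $(1,\alpha)\in U$ if and only if $\alpha\in K$. This gives $|U|=2|L||K|$, and $(i)$ follows from $|G^*|=2(n!)^2$.

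For $k\in K$, the swap $(kc,1)\tau$ lies in $U$. So every element of the coset $Kc$ is a value of $\kappa$ on $U\setminus G$. Now $(ii)$ and $(iii)$ follow from Theorem \ref{class}.

For $(iv)$, replace $c$ within its coset so that $c$ is a non-square of an abelian regular group $A\le L$. Let $a\in A$ and choose $a'\in L$ with $(a,a')\in U$. Then $a\in K$ if and only if $a'\in K$. Since $[L:K]\le2$, we get $aK=a'K$, and so $(a,a)\in U$. The elements $(a,a)$ and $(a,a)\varphi$, for $a\in A$, form a transitive subgroup of $U$ of order $2n$, which is thus regular. It contains no matching, because $\kappa((a,a)\varphi)=a^2c\ne1$. Apply Theorem \ref{class}$(i)$.
\end{proof}

For even $n=2m$, call \emph{halves} the set of the odd and the set of the even numbers in $W$. Let $B\le S_n$ be the stabilizer of the partition into halves, so that $[S_n:B]=b/2$. It contains
\[
\theta=(1\ 3),\qquad\pi=(1\ 2)(3\ 4)\cdots(n-1\ \,n),\qquad\omega=(1\ 2\ \cdots\ n).
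\]
Let $N$ be the group of the even permutations that preserve each half. Then $B/N$ is a Klein four-group. Since $B$ is generated by $\pi$ and the conjugates of $\theta$, its abelianization has order at most $4$. Hence $N$ is the commutator subgroup of $B$.

\begin{lemma}\label{four}
Let $4\mid n$ and $U\not\le G$. If $K\ge A_n$, or if $L$ is conjugate to $B$ and $[L:K]\le3$, then $U$ is not $TO$-feasible.
\end{lemma}

\begin{proof}
We check the hypothesis of Lemma \ref{LK}$(iv)$. The groups $\langle\omega\rangle$ and $\langle\omega^2\rangle\times\langle\pi\rangle$ are abelian and regular. The element $\omega$ is a non-square in the first. Since $m$ is even, $\omega^2$ and $\pi$ are non-squares in the second, which lies in $A_n$.

If $K\ge A_n$, use $\omega^2$ for the coset $K$, and $\omega$ for the other coset if there is one. In the second case, conjugating $U$, we may assume $L=B$. The quotient $B/K$ is abelian, so $K\ge N$ and $[B:K]\le2$. Each coset of $K$ then contains at least two of the four cosets of $N$. The elements $\omega^2,\pi,\omega$ lie in three different cosets of $N$, so each coset of $K$ contains one of them.
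\end{proof}

\subsection{Large feasible groups}

\begin{proposition}\label{constr}
The following groups are feasible.
\begin{itemize}
\item[$(i)$] $G^+$ is transitive and has index $2$. It is $ST$-feasible if $n$ is odd, and $TO$-feasible if $n\equiv2\pmod4$.
\item[$(ii)$] If $n$ is even, there are a $PO$-feasible group of index $n^2$ and an $ST$-feasible group of index $2n^2$, both containing a swap.
\item[$(iii)$] If $n$ is even, there is a transitive $ST$-feasible group of index $b^2$. If $n\equiv2\pmod4$, there is one of index $b^2/2$.
\end{itemize}
\end{proposition}

\begin{proof}
We use Theorem \ref{class} throughout.

$(i)$ The group $G^+$ has index $2$. It is transitive, because it contains $A_n\times A_n$ and one of the swaps $\tau$ and $(1\ 2)\tau$. If $n$ is odd, it has no semiregular swap, by Lemma \ref{odd}.

Let $n\equiv2\pmod4$, and let $S\le G^+$ be semiregular with an odd number of orbits. A Sylow $2$-subgroup $P$ of $S$ has order $4$. It contains a swap, since otherwise $4$ would divide $|W|$. An element of order $4$ in $P$ would be a product of $n/2$ disjoint $4$-cycles, and so it would be odd. Hence the swaps in $P$ are matchings.

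$(ii)$ The stabilizer in $G^*$ of the couple $\{n,2n\}$ has index $n^2$ and contains $\tau$. Each of its swaps has the cycle $(n\ \,2n)$, so its semiregular swaps are matchings. It is therefore $PO$-feasible. Its elements acting as even permutations on $I\setminus\{n,2n\}$ form a subgroup of index $2$ in it, which contains $(1\ 2)\tau$. That subgroup contains no matching, since a matching would act on that set as a product of $n-1$ transpositions. It is therefore $ST$-feasible.

$(iii)$ Let $Q=N$ or, if $m$ is odd, let $Q$ be either $N$ or $N\langle\pi\rangle$. The group $(B\times B)\langle\tau\rangle$ has index $b^2/4$ in $G^*$. Since $B/Q$ is abelian and $\theta^2=1$, the map $(\alpha,\beta)\tau^i\mapsto\alpha\beta\theta^iQ$ is a homomorphism from that group onto $B/Q$. Its kernel
\begin{equation}\label{UQ}
U_Q=\{(\alpha,\beta)\tau^i:\ \alpha,\beta\in B,\ i\in\{0,1\},\ \alpha\beta\in\theta^iQ\}
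\end{equation}
has index $b^2$ in $G^*$ if $Q=N$, and $b^2/2$ otherwise. It is transitive, because it contains $(\theta,1)\tau$ and all the $(\beta,\beta)$ with $\beta\in B$.

Every swap $\varphi\in U_Q$ satisfies $\kappa(\varphi)\in\theta Q$, so it remains to show that $\theta Q$ has no semiregular element. An element of $\theta N$ preserves the halves and acts on them with opposite signs. As the halves have the same size, its cycles cannot all have the same length. If $Q\ne N$, then $m$ is odd and the other elements of $\theta Q$ lie in $\theta\pi N$. They are even and exchange the halves, so they are not semiregular, by Lemma \ref{odd}.
\end{proof}

\subsection{Large transitive subgroups of $S_n$}

We need two classical facts on the primitive subgroups of $S_n$ that do not contain $A_n$. First, by Bochert's theorem, such a group has index at least $\lfloor(n+1)/2\rfloor!$ (Wielandt, 1964, Theorem 14.2). Second, those of small degree are listed by Sims (1970). In degree $6$ they are $\mathrm{PSL}_2(5)$ and $\mathrm{PGL}_2(5)$. In degree $8$ they are $\mathrm{AGL}_3(2)$, of order $1344$, and groups of order at most $336$. In degrees $10$ and $12$ their orders are at most $1440$ and $95040$, respectively. The next lemma is a routine consequence.

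\begin{lemma}\label{large}
Let $n=2m\ge6$ and let $L\le S_n$ be transitive with $[S_n:L]<b$. If $n=6$, assume also that $[S_n:L]<15$. Then $L\ge A_n$; or $L$ is conjugate to $B$; or $n=6$ and $L$ is $\mathrm{PSL}_2(5)$ or $\mathrm{PGL}_2(5)$; or $n=8$ and $L$ is $\mathrm{AGL}_3(2)$.
\end{lemma}

\begin{proof}
We use the inequality $\binom{2j+2}{j+1}\le4\binom{2j}{j}$. Together with $7!\ge\binom{14}{7}$, it gives $m!\ge b$ for $m\ge7$. So, if $L$ is primitive and does not contain $A_n$, Bochert's theorem gives $n\le12$. The hypothesis says that $|L|>(m!)^2$, and $(m!)^2$ equals $576$, $14400$, $518400$ for $n=8,10,12$. Only the listed groups remain.

Now let $L$ preserve a partition into $k\ge2$ blocks of size $\ell\ge2$. If $k=2$, then $L$ lies in a conjugate of $B$, and equals it because $[S_n:B]=b/2$. In general, $[S_n:L]$ is at least the number of such partitions, which is
\[
T=\frac{n!}{(\ell!)^k\,k!}=\prod_{j=1}^k\binom{j\ell-1}{\ell-1}=\prod_{j=1}^k\prod_{i=1}^{\ell-1}\frac{(j-1)\ell+i}{i}.
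\]
The factor with $i=1$ is at least $2j-1$, and the others are at least $j$. If $k\ge4$, then $k!\ge2^k$, and so
\[
T\ge(k!)^{\ell-2}\,\frac{k!}{2^k}\binom{2k}{k}\ge2^{\,n-2k}\binom{2k}{k}\ge b .
\]
If $k=3$, then $\ell$ is even and $m=3\ell/2$. For $\ell=2$ we have $n=6$ and $T=15$. For $\ell\ge4$ we have
\[
\frac Tb=\frac{(m!/\ell!)^2}{6\,\ell!}\ge\frac{\ell^{\ell}}{6\,\ell!}\ge\frac{\ell^2}{12}>1 .
\]
So the hypothesis excludes $k\ge3$.
\end{proof}

\section{Proofs of the remaining results of Sections 4 and 5}\label{appC}

\begin{proof}[Proof of Theorem \ref{index}]
By Theorem \ref{class}, mechanisms in the same row of the table have the same feasible groups.

Let $n$ be odd. We saw that $G^*$ is $TO$-feasible. It is not $MO$-feasible, since a $2n$-cycle generates a regular group with a single involution. Proposition \ref{constr}$(i)$ and \eqref{chain} give the other entries for odd $n$.

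From now on $n=2m$ is even. By Corollary \ref{even}, the rows of $TO$ and $MO$ agree. As $G^*$ is not $TO$-feasible, Proposition \ref{constr}$(i)$ gives the entries equal to $2$. For the other entries of the table, the upper bounds follow from Proposition \ref{constr}$(ii)$ and $(iii)$. It remains to prove the lower bounds and to establish the exceptional value $24$. Let $U\not\le G$, with $L$ and $K$ as in Appendix \ref{appB}. We use Lemma \ref{LK}$(i)$ freely.

For $n\ge6$ we have $(m!)^2\ge b$, by induction from $36\ge20$. Hence $n!\ge b^2$, and so $[G^*:U]<b^2$ forces $K\ne1$. In that situation $L\ge A_n$ implies $K\ge A_n$, because $K$ is normal in $L$.

\smallskip
\noindent\emph{Case 1: $U$ is transitive and $n\equiv2\pmod4$.} Suppose that $[G^*:U]<b^2/2$. We show that $U$ is not $WPO$-feasible. We have $[S_n:L]<b/\sqrt2$, which is less than $15$ for $n=6$, so Lemma \ref{large} applies.

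If $L\ge A_n$, each coset of $K$ in $L$ contains $\omega$ or $\omega^2$. If $L$ is conjugate to $B$, then $K=L$, and this group contains an $n$-cycle. If $n=6$ and $L$ is one of the two projective groups, then $K\ge\mathrm{PSL}_2(5)$. The group $\mathrm{PGL}_2(5)$ contains a $6$-cycle, which lies outside $\mathrm{PSL}_2(5)$ and whose square lies inside. In all cases Lemma \ref{LK}$(iii)$ applies.

\smallskip
\noindent\emph{Case 2: $U$ is transitive, $4\mid n$ and $n\ge8$.} Suppose that $[G^*:U]<b^2$. We show that $U$ is not $TO$-feasible. Lemma \ref{large} applies again.

If $L\ge A_n$, then $K\ge A_n$. If $L$ is conjugate to $B$, then $[L:K]\le3$. Both cases are covered by Lemma \ref{four}. If $n=8$ and $L=\mathrm{AGL}_3(2)$, then $30^2[L:K]<70^2$, so $[L:K]\le5$. As $L$ is perfect, $K=L$. Now Lemma \ref{LK}$(iv)$ applies, with $A$ the elementary abelian group of the translations.

\smallskip
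\noindent\emph{Case 3: $U$ is transitive and $n=4$.} Suppose that $U$ is $TO$-feasible and $[G^*:U]<36$. Then $L$ is $S_4$, $A_4$ or a conjugate of $B$. Let $V$ be the normal Klein subgroup of $S_4$. By Lemma \ref{four} and the index formula, either $K=V$ and $L\ge A_4$, or $K=1$ and $L=S_4$.

In the first case, $V\times V$ is a normal subgroup of $U$. A Sylow $2$-subgroup $P$ of $U$ contains it, and also contains a swap. The groups $K_P,L_P$ attached to $P$ satisfy $V\le K_P\le L_P$, and $L_P$ is either $V$ or a conjugate of $B$. By Lemma \ref{LK}$(iv)$ with $A=V$, or by Lemma \ref{four}, $P$ is not $TO$-feasible. This is a contradiction.

In the second case, $U\cap G$ is the graph of an automorphism of $S_4$. All of these are inner, so after conjugation $U\cap G=\Delta=\{(\alpha,\alpha):\alpha\in S_4\}$. As $S_4$ has trivial centre, a swap $(\alpha,\beta)\tau$ normalizes $\Delta$ only if $\alpha=\beta$. Thus $U=\Delta\times\langle\tau\rangle$, a transitive group of index $24$.

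This group is indeed $TO$-feasible. A semiregular subgroup with an odd number of orbits is regular, since $|I|=8$. Its element sending $1$ to $5$ has the form $(\alpha,\alpha)\tau$ with $\alpha(1)=1$. That element has the cycle $(1\ 5)$, so it is a matching. On the other hand, $U$ is not $WPO$-feasible, because $(\omega,\omega)\tau$ is a semiregular swap of order $4$. Hence $d^{\tr}_F(4)$ is $24$ in the first two rows and $36$ in the last two.

\smallskip
\noindent\emph{Case 4: $U$ is intransitive.} Then $L$ preserves a set of some size $j$ with $0<j<n$, so $[S_n:L]\ge\binom nj\ge n$. Hence $[G^*:U]\ge n^2$. If $U$ is $ST$-feasible, Lemma \ref{LK}$(ii)$ improves this to $[G^*:U]\ge2n^2$.

\smallskip
Cases 1--3 give the values of $d^{\tr}_F$. For $n\ge6$ we have $b\ge\binom n2\ge2n$, so $b^2/2\ge2n^2$. For $n=4$ we have $36\ge2n^2$ and $24\ge n^2$. Thus the bounds in Cases 1--3 are at least the corresponding bounds in Case 4, and the values of $d_F$ follow.
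\end{proof}

The next proof breaks ties by a canonical renaming of the profile, in the spirit of Pini et al.\ (2009) and, in voting, of Xia (2022).

\begin{proof}[Proof of Proposition \ref{algo}]
The case $n=2$ is finite, so let $n\ge3$. Given $p$ and $z\in I$, let $z'$ be the first choice of $z$. Let $\lambda_{p,z}\in G^*$ send $1,\ldots,n$ to the entries of $p(z)$, and $n+1,\ldots,2n$ to the entries of $p(z')$, in order. Then $\lambda_{p^\varphi,\varphi(z)}=\varphi\lambda_{p,z}$. Let $u_{p,z}$ be the unique $u\in U$ for which the sequence $(u\lambda_{p,z}(1),\ldots,u\lambda_{p,z}(2n))$ is lexicographically least. Then
\begin{equation}\label{canon}
u_{p^\varphi,\varphi(z)}=u_{p,z}\,\varphi^{-1}\qquad\text{for all }\varphi\in U.
\end{equation}
To compute $u_{p,z}$, move the first entry to the least point of its orbit, pass to the stabilizer of that point, and continue with the next entry. Orbits, their transversals and pointwise stabilizers can be computed from generators in polynomial time (Sims, 1970; Furst et al., 1980).

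By \eqref{canon}, the set $\{p^{u_{p,z}}:z\in I\}$ depends only on the $U$-orbit of $p$. Let $p_0=p^u$ be its lexicographically least member. Again by \eqref{canon}, each $s\in S=\Stab_U(p_0)$ equals $u_{p_0,s(1)}^{-1}u_{p_0,1}$. So $S$ is found by testing $2n$ candidates.

If $S\le G$, let $\mu_0$ be the man-optimal stable matching at $p_0$. Otherwise $F\in\{TO,MO,WPO,PO\}$, and the constructions in the proof of Theorem \ref{class}$(i)$--$(iii)$ give an $S$-invariant $\mu_0\in F(p_0)$ in polynomial time. We make every free choice in them according to the order of $I$. The algorithm returns $\mu_0^{u^{-1}}$. It computes a refinement of the kind constructed in Lemma \ref{crit}$(ii)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{equit}]
Let $n$ be odd, and put $\varepsilon(p)=(-1)^{\mathrm{inv}(p)}$. Renaming by $(\alpha,\beta)\in G$ multiplies the sign of each woman's list by $\sgn(\beta)$, and that of each man's list by $\sgn(\alpha)$. As $n$ is odd, it multiplies $\varepsilon$ by $\sgn(\alpha)\sgn(\beta)$, which is the sign of $(\alpha,\beta)$. Renaming by $\tau$ leaves $\varepsilon$ unchanged, and $\tau$ is odd. So the elements of $G^+\cap G$ preserve $\varepsilon$, while the swaps in $G^+$ reverse it.

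Renaming by an element of $G$ carries the woman-optimal and the man-optimal stable matchings to the corresponding ones of the new profile. Renaming by a swap exchanges their roles. Hence the parity mechanism is $G^+$-symmetric. It is resolute, stable and computable in polynomial time, and $G^+$ is transitive.

For $n=2$, the transitive group $G^+$ has no $4$-cycle, so it is $ST$-feasible. For even $n\ge4$, apply Proposition \ref{algo} to the group $U_N$ in \eqref{UQ}. It is generated by $(\theta,1)\tau$, $(\pi,\pi)$ and the elements $(\sigma,\sigma)$ and $(\sigma\theta,1)$, where $\sigma$ ranges over the transpositions within a half.
\end{proof}

\begin{proof}[Proof of Theorem \ref{outside}]
Restrict a generalized mechanism with the stated properties to the profiles at which everybody ranks being single last. If its outcome left somebody single, there would be a single woman and a single man, and both would gain by marrying. So the outcome is a matching, and it is stable [Pareto optimal] in the basic model. Thus $U$ is $ST$-feasible [$PO$-feasible].

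Conversely, let $S$ be the stabilizer in $U$ of a generalized profile. It fixes the profile obtained by deleting the outside options, so it is semiregular. As in Lemma \ref{crit}$(ii)$, it suffices to find an $S$-invariant generalized matching with the required property.

If $U$ is $ST$-feasible, then $S\le G$ by Theorem \ref{class}$(iv)$. There is a unique stable generalized matching that is best for all the women (Gale and Shapley, 1962; Roth and Sotomayor, 1990, Chapter 2), and by uniqueness it is $S$-invariant.

If $U$ is $PO$-feasible, all the swaps in $S$ are matchings, so all the pairs on opposite sides are admissible. Run the procedure in the proof of Theorem \ref{class}$(iii)$, allowing $z$ to choose to be single. In that event, all the members of $z^S$ stay single and leave $R$. The same induction shows that the outcome is Pareto optimal.
\end{proof}

\section*{References}
\begingroup
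\setlength{\parindent}{0pt}\setlength{\parskip}{2mm}

Bartholdi, L., Hann-Caruthers, W., Josyula, M., Tamuz, O., Yariv, L., 2021. Equitable voting rules. Econometrica 89, 563--589.

Bubboloni, D., Gori, M., 2015. Symmetric majority rules. Mathematical Social Sciences 76, 73--86.

Bubboloni, D., Gori, M., Meo, C., 2025. Resolute and symmetric mechanisms for two-sided matching problems. Journal of Mathematical Economics 118, 103130. Results are numbered as in arXiv:2404.01404.

Dhar, M., Mittal, K., Thomas, C., 2026. Existence of fair resolute voting rules. arXiv:2602.13894.

Endriss, U., 2020. Analysis of one-to-one matching mechanisms via SAT solving: impossibilities for universal axioms. Proceedings of the 34th AAAI Conference on Artificial Intelligence.

Furst, M., Hopcroft, J., Luks, E., 1980. Polynomial-time algorithms for permutation groups. Proceedings of the 21st Symposium on Foundations of Computer Science, 36--41.

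Gale, D., Shapley, L.S., 1962. College admissions and the stability of marriage. American Mathematical Monthly 69, 9--15.

Ishida, Y., 2026. Regular anti-phase templates in the stable marriage problem: a generator criterion, its converse, and a counting bound. arXiv:2607.10306.

Knuth, D.E., 1976. \emph{Mariages stables et leurs relations avec d'autres probl\`emes combinatoires}. Les Presses de l'Universit\'e de Montr\'eal.

Masarani, F., Gokturk, S.S., 1989. On the existence of fair matching algorithms. Theory and Decision 26, 305--322.

\"Ozkal-Sanver, \.I., 2004. A note on gender fairness in matching problems. Mathematical Social Sciences 47, 211--217.

Packel, E.W., 1980. Transitive permutation groups and equipotent voting rules. Mathematical Social Sciences 1, 93--100.

Pini, M.S., Rossi, F., Venable, K.B., Walsh, T., 2009. Manipulation and gender neutrality in stable marriage procedures. Proceedings of AAMAS 2009. arXiv:0909.4437.

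Root, J., Bade, S., 2023. Royal processions: incentives, efficiency and fairness in two-sided matching. Proceedings of the 24th ACM Conference on Economics and Computation. arXiv:2301.13037.

Roth, A.E., Sotomayor, M., 1990. \emph{Two-sided matching: a study in game-theoretic modeling and analysis}. Cambridge University Press.

Sims, C.C., 1970. Computational methods in the study of permutation groups. In: Leech, J. (ed.), \emph{Computational problems in abstract algebra}. Pergamon, 169--183.

Wielandt, H., 1964. \emph{Finite permutation groups}. Academic Press.

Xia, L., 2022. Most equitable voting rules. arXiv:2205.14838.
\endgroup

\end{document}
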